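# A SHORT PROOF THAT SPARSE AUTOENCODERS NEED NOT HAVE LOCAL FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two input maps can give a sparse autoencoder (SAE) the same data while its features depend on different numbers of inputs. Anonymous (2026) proved an exact form of this statement: for every order $r$, the budget of input dependencies can grow by a factor of $r$ with the representation distribution and the SAE unchanged. They also proved that the shared dictionary is the unique solution of an exact sparse coding problem. We give simpler proofs of both results at full strength. The mixing matrices exist because each standard basis vector is a difference of two vectors with $r$ nonzero entries. One conditional mean then gives both the interaction order and the whole scope curve. Uniqueness of the dictionary follows by evaluating each feature at a single point. The arguments use no determinant polynomial, ANOVA theory, or sign decomposition of the inverse decoder, and they work for every odd prime.

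## 1 INTRODUCTION

An SAE is trained on representations and never sees the inputs that produced them. Anonymous (2026), called the source paper below, measures the consequence with an input scope curve. This curve records how much activation variance remains unexplained when the features share a limited number of input dependencies. The main theorem of that paper computes the curve for a family of mixed inputs over a finite field. A companion proposition shows that the dictionary used in the family is uniquely optimal.

The original proofs are elementary, but they include three calculations that the statements do not require. The mixing matrices are found by counting roots of a determinant polynomial. The interaction order is identified through a characterization of functional ANOVA components. Optimality is derived by splitting the sparse objective into three terms involving the entries and signs of the inverse decoder.

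We keep the construction and remove these calculations.

- We prove the main theorem, including existence of the matrices, from a spanning argument and one conditional mean identity. The hypothesis $p>n+1$ weakens to $p$ odd.
- We prove the companion proposition one feature at a time. Every feature of a feasible code has mean activation at least the Bernoulli parameter, and equality identifies its decoder column.

## 2 RELATED WORK

The scope curve, the construction, and both statements are due to Anonymous (2026), whose Appendices A–C contain the only earlier proofs we know. We retain their use of a bijection to preserve the distribution, their averaging over an omitted input, and their count of the features that a budget can cover.

The ingredients of the separation are classical. Functional ANOVA goes back to Hoeffding (1948), and we need only its definition. That a uniform summand hides the rest of a modular sum is the principle of the one-time pad (Shannon, 1949) and the basic example of correlation immunity (Siegenthaler, 1984). That vectors of a fixed positive Hamming weight span the whole space over a field other than $\mathbb F_2$ is also standard. Briggs & Pegden (2018), for example, use it for a lower bound in their Theorem 1.6. We observe that it already supplies the matrices needed here.

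Nonnegativity and low activity are known to favor features aligned with the generating factors (Whittington et al., 2023). Identifiability can also follow when the convex hull of the sources contains a suitable ellipsoid (Tatli & Erdogan, 2021; Dorrell et al., 2025). Those results use other objectives, but our proof of uniqueness borrows their geometric viewpoint. For $\ell_1$ dictionary learning, Gribonval & Schnass (2010) and Dorrell (2026) give local optimality conditions. Our proofs invoke none of these results.

## 3 INPUT SCOPES FOR A FIXED SAE

We recall the definitions from the source paper. The input $x=(x_1,\dots,x_n)$ has independent coordinates with finite ranges, and $h(x)$ is a real vector representation.

### 3.1 PURE EFFECTS

The ANOVA components $f_T$ of a scalar or vector function $f(x)$ are defined by

$$\sum_{T\subseteq U} f_T=\mathbb E[f\mid x_U]\qquad\text{for every }U\subseteq[n]. \tag{1}$$

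This is the usual recursion with all components moved to one side. It determines $f_U$ uniquely from the components on proper subsets of $U$, and it acts coordinatewise on vectors. The component $f_T$ is a *pure effect of order* $|T|$.

### 3.2 THE SCOPE CURVE

An SAE consists of a code $z=\mathrm{Enc}(h)$, a decoder $D$ with columns $d_j$ of unit Euclidean norm, and a bias $b$. Its reconstruction error, sparsity, and total activation variance are

$$R=\mathbb E\|h-b-Dz\|_2^2,\qquad K=\mathbb E\|z\|_0,\qquad W_z=\sum_j\mathrm{Var}(z_j).$$

A scope assignment $A$ gives feature $j$ a set of inputs $A_j\subseteq[n]$. Its cost and omitted variance are

$$B(A)=\sum_j|A_j|,\qquad \Gamma_z(A)=\sum_j\mathbb E\big[(z_j-\mathbb E[z_j\mid x_{A_j}])^2\big].$$

For integer budgets $B\ge0$ and tolerances $\tau\ge0$, the optimal input scope curve and its inverse are

$$\mathcal L_z(B)=\min_{B(A)\le B}\Gamma_z(A),\qquad \mathcal B_z(\tau)=\min\{B:\mathcal L_z(B)\le\tau\}. \tag{2}$$

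## 4 THE SEPARATION AND ITS OPTIMAL DICTIONARY

Fix $n\ge1$ and an odd prime $p$. Let $x$ be uniform on $\mathbb F_p^n$, and put $\pi=1/p$ and $v=\pi(1-\pi)$. Call $M_r\in\mathbb F_p^{n\times n}$ a *mixing matrix of order $r$* if it is invertible and each of its rows has exactly $r$ nonzero entries. Given such a matrix, set

$$q^{(r)}_j(x)=\mathbf 1[(M_rx)_j=0],\qquad h^{(r)}=q^{(r)}-\pi\mathbf 1. \tag{3}$$

The SAE does not depend on $r$:

$$D=I_n,\qquad b=-\pi\mathbf 1,\qquad \mathrm{Enc}(h)=\mathrm{ReLU}(h+\pi\mathbf 1). \tag{4}$$

**Theorem 1** (Exact separation; Anonymous, 2026, Theorem 1, for $p>n+1$)**.** *Mixing matrices of every order $1\le r\le n$ exist. For any choice of them, the following hold.*

1. *The law of $h^{(r)}$ does not depend on $r$.*
2. *The component $h^{(r)}_T$ vanishes unless $|T|=r$.*
3. *The SAE in (4) satisfies $z=q^{(r)}$, $R=0$, $K=n\pi$, and $W_z=nv$.*
4. *For all integers $B\ge0$ and all $0\le\tau\le nv$,*

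$$\boxed{\mathcal L^{(r)}_z(B)=v\big(n-\min\{n,\lfloor B/r\rfloor\}\big),\qquad \mathcal B^{(r)}_z(\tau)=r\,\lceil n-\tau/v\rceil=r\,\mathcal B^{(1)}_z(\tau).} \tag{5}$$

Every prime $p>n+1$ is odd, so this contains the original theorem. Three input values now suffice for all $n$ and $r$. The prime $2$ must be excluded, since over $\mathbb F_2$ the case $r=n\ge2$ would force all rows to be equal.

The reason for the theorem is that conditioning on a set of inputs either preserves a centered feature or sends it to zero. Substituting this fact into (1) gives item 2, and substituting it into (2) gives item 4. Appendix A contains the complete proof. The next statement, applied with $\pi=1/p\le1/3$, shows that sparse coding selects the dictionary in (4).

**Proposition 1** (Unique optimal dictionary; Anonymous, 2026, Proposition 1, with an added bound for each feature)**.** *Let $0<\pi<1/2$, let $q_1,\dots,q_n$ be independent Bernoulli$(\pi)$ variables, and put $h=q-\pi\mathbf 1$. Suppose $h=b+Dz$ almost surely, where $b\in\mathbb R^n$, the matrix $D\in\mathbb R^{n\times n}$ has unit columns, and $z\ge0$. Then*

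$$\boxed{\mathbb E z_j\ge\pi\quad\text{for every }j.} \tag{6}$$

*The minimum of $\mathbb E\|z\|_1$ over all such $(D,b,z)$ is $n\pi$. Up to a permutation of the features, it is attained only by $D=I_n$, $b=-\pi\mathbf 1$, and $z=q$.*

Geometrically, start at the mean $\pi\mathbf 1$ of $q$ and move in direction $-d_j$. Feature $j$ falls at unit rate, so it reaches zero after distance $\mathbb Ez_j$. Nonnegativity prevents this from happening before the boundary of the unit cube, which is at distance $\pi$. Appendix B writes this out.

## 5 DISCUSSION AND CONCLUSION

The table lists the steps that change.

| Step | Source paper | This note |
|---|---|---|
| Existence of $M_r$ | A cyclic pattern $C$, a root count for $\det(I+tC)$, and a separate case $r=1$ | $e_i=(u+e_i)-u$ |
| Pure order and omitted variance | Two averaging arguments and an ANOVA characterization developed from inclusion–exclusion | One identity, substituted into the definitions |
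| Optimal sparse cost | A decomposition of the objective into three terms and a triangle inequality for each column of $D^{-1}$ | One zero of each feature |
| Uniqueness | Equality in all three terms and in a convex combination of unit vectors | A unit vector with an entry equal to $1$ is a standard basis vector |

The original proof of Theorem 1 was already short, and items 1 and 3 and the final count are essentially unchanged. The gain is that the theorem no longer needs a preliminary ANOVA appendix or a field that grows with $n$. For Proposition 1, the calculation is replaced by a different argument, which uses only the mean and support of $q$. We do not revisit the source paper's general lower bounds, stability results, or experiments.

## AI USE STATEMENT

This note was written by an AI system. The proofs rely on no computation and have not been formally verified.

## A PROOF OF THE SEPARATION THEOREM

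**Existence.** Given $i\in[n]$, let $u$ be the indicator vector of an $r$-element set containing $i$. Since $2\ne0$ in $\mathbb F_p$, both $u$ and $u+e_i$ have exactly $r$ nonzero entries, and their difference is $e_i$. Vectors with exactly $r$ nonzero entries therefore span $\mathbb F_p^n$. Choose a basis among them as the rows of $M_r$.

Now let $M$ be any mixing matrix of order $r$, and drop the superscripts.

**Items 1 and 3.** Since $M$ is a bijection, $Mx$ is uniform. Hence the $q_j$ are independent Bernoulli$(\pi)$ variables, whatever $r$ is. Also $z=\mathrm{ReLU}(q)=q$ and $b+Dz=h$, so $R=0$, $K=n\pi$, and $W_z=nv$.

**The conditional mean.** Let $S_j$ be the support of row $j$ of $M$. For every $U\subseteq[n]$,

$$\boxed{\mathbb E[q_j-\pi\mid x_U]=\mathbf 1[S_j\subseteq U]\,(q_j-\pi).} \tag{7}$$

Indeed, if $S_j\subseteq U$, then $x_U$ determines $q_j$. Otherwise take $i\in S_j\setminus U$. With all other inputs fixed, $(Mx)_j$ is a bijective function of $x_i$ and is therefore uniform. Thus $q_j$ is independent of those other inputs, which include $x_U$, and the left side is zero.

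**Item 2.** By (7), the family $f_T=\mathbf 1[T=S_j]\,(q_j-\pi)$ solves the defining equations (1) for $f=q_j-\pi$. So the only nonzero component of coordinate $j$ of $h$ is on $S_j$, which has size $r$.

**Item 4.** By (7), feature $j$ omits variance $0$ if $S_j\subseteq A_j$ and variance $v$ otherwise. If exactly $k$ features satisfy $S_j\subseteq A_j$, then

$$\Gamma_z(A)=v(n-k),\qquad B(A)\ge rk.$$

For each $k\in\{0,\dots,n\}$, cost $rk$ is attained by taking $A_j=S_j$ for $j\le k$ and $A_j=\varnothing$ for $j>k$. The largest $k$ allowed by budget $B$ is $\min\{n,\lfloor B/r\rfloor\}$. The smallest $k$ meeting tolerance $\tau$ is $\lceil n-\tau/v\rceil$. These two values give (5). ∎

## B PROOF OF UNIQUE OPTIMALITY

Every vertex of $[0,1]^n$ is a possible value of $q=\pi\mathbf 1+b+Dz$. The vertices lie in no proper affine subspace, so $D$ is invertible. Hence $z=F(q)$ for the affine bijection

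$$F(y)=D^{-1}(y-\pi\mathbf 1-b),$$

and the mean code is $\mu=\mathbb Ez=F(\pi\mathbf 1)\ge0$.

Each coordinate $F_j$ is nonnegative on the vertices, and so on the whole cube. A nonconstant affine function has no interior minimum, so $F_j>0$ on $(0,1)^n$. On the other hand, $D^{-1}d_j=e_j$ gives

$$F_j(\pi\mathbf 1-\mu_jd_j)=\mu_j-\mu_j=0.$$

Some coordinate $i$ of the point $\pi\mathbf 1-\mu_jd_j$ therefore lies outside $(0,1)$. That is,

$$\mu_jD_{ij}\ge\pi\qquad\text{or}\qquad-\mu_jD_{ij}\ge1-\pi>\pi.$$

Since $|D_{ij}|\le1$, both cases give $\mu_j\ge\pi$, proving (6). Equality forces $D_{ij}=1$, and hence $d_j=e_i$.

Summing gives $\mathbb E\|z\|_1=\sum_j\mu_j\ge n\pi$, which $(D,b,z)=(I_n,-\pi\mathbf 1,q)$ attains. At any minimizer $\mu=\pi\mathbf 1$, so every column of $D$ is a standard basis vector. Being invertible, $D$ is a permutation matrix. Finally, $b=\mathbb Eh-D\mu=-\pi\mathbf 1$ and $z=D^{-1}q$. ∎
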